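# Swarm-based optimization with heavy-tailed jumps: a tail criterion for the BGK limit and lower bounds on the mean-field error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed noise is a common way to enhance exploration in global optimization. The velocity-jump swarm of Borghi, Im and Pareschi allows any symmetric noise, but its kinetic description of BGK type was justified only for Gaussian noise. We determine how heavy the tails can be. Let the noise components be independent copies of a symmetric variable $\zeta\not\equiv0$, and let $h(r)=\mathbb E[1\wedge r|\zeta|]$. For the original degenerate noise on boxes, including $\mathbb R^d$, we prove that
$$\int_0^1\frac{dr}{\sqrt{r\,h(r)}}=\infty$$
is necessary and sufficient for each of the following to hold for all admissible data: a mean-field limit uniform in the time step, interchangeability of the limits $\Delta t\to0$ and $N\to\infty$, and unique solvability of the BGK equation as a nonlinear jump process. Cauchy noise satisfies the condition, while stable noise of index below one does not. The Monte Carlo rate holds for all data if and only if $\mathbb E|\zeta|<\infty$. For Cauchy noise, the worst-case error over data and time steps is $N^{-1/2}e^{\Theta(\sqrt{\log N})}$. The lower bounds come from one explicit planar example, with a four-point initial law and a large weight parameter.

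**Keywords:** swarm-based optimization, BGK model, heavy tails, propagation of chaos, lower bounds

**MSC codes:** 65C35, 60K35, 82C40, 90C26

## 1 Introduction

Gradient-free methods for non-convex optimization rely on random perturbations to explore the search space. Heavy-tailed perturbations are attractive because they combine many short moves with a few long ones. They have been used at least since fast simulated annealing [14], and they appear in many variants of Particle Swarm Optimization (PSO) [11].

Since the introduction of Consensus-Based Optimization (CBO) [12], such methods have often been analysed through their mean-field limits. This is informative only if the limit approximates the finite swarm. For Gaussian noise, quantitative approximation results are available for first- and second-order dynamics [7, 8]. CBO with compound Poisson jumps is studied in [10]. For stable jumps of index above one, convergence of the mean-field equation towards the minimizer is studied in [1].

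Borghi, Im and Pareschi [2] proposed a swarm whose velocities are resampled at random times, and formally derived a BGK equation for it. Their framework allows general symmetric noise, and Cauchy noise performs well in their experiments. For Gaussian noise on compact domains they prove propagation of chaos at rate $N^{-1/2}$, uniformly in the time step [2, Theorem 3.1]. They conjecture that the limits $\Delta t\to0$ and $N\to\infty$ can be interchanged [2, Remark 2.2], and they leave the analysis of other noises open.

The closest results on heavy tails concern first-order McKean–Vlasov equations driven by Lévy processes. The Lipschitz theory of [9, 3] requires at least a first moment, while [4] requires non-degenerate noise. El Jeddaoui [5] treats stable noise with a law-dependent, possibly degenerate amplitude. Above index one he proves well-posedness and, for kernel interactions, the rate $N^{-1/2}$. Below index one he constructs an amplitude for which uniqueness fails. The Cauchy case is left open there.

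The feedback in that example, where a spread $r$ produces a spread much larger than $r$, also drives ours. Here, however, the interaction is prescribed by the algorithm and the dynamics is of second order. We also treat every tail, including the critical ones, and we bound the error of the finite particle system from below.

Our contributions, for noise with i.i.d. symmetric components, are the following.

i) We prove propagation of chaos on finite time intervals, for every such noise and every closed convex domain. The error is bounded by an explicit scalar recursion (Theorem 3.1).

ii) For degenerate, unbounded noise, we show that the same recursion, with other constants, bounds the error of the consensus point from below (Theorem 4.1). This holds in a planar example, on a short time interval and for a large weight parameter. For Cauchy noise, both bounds have the form $N^{-1/2}e^{c\sqrt{\log N}}$ when the time step is small.

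iii) For degenerate noise on boxes, we characterize the noises for which the conjecture of [2] holds for all data (Theorem 5.1). It holds for Gaussian and Cauchy noise. It fails for stable noise of index below one, also on $\mathbb R^2$. For tails of order $s^{-1}(\log s)^\theta$ with $\theta\ge0$, it holds exactly when $\theta\le1$.

iv) We show that on a compact box, any positive noise floor restores the rate $N^{-1/2}$ for positions and consensus point, whatever the tails (Proposition 3.1).

Section 2 introduces the model and the recursion. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats the continuous-time limit, and Section 6 collects final remarks.

## 2 Swarm-based optimization with general noise

### 2.1 The particle system and its kinetic description

Let $\mathcal D\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. Given an objective $\mathcal F$ and $\alpha>0$, set
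$$\omega=e^{-\alpha\mathcal F},\qquad X^\alpha[\rho]=\frac{\langle\rho,x\omega\rangle}{\langle\rho,\omega\rangle},$$
where $\langle\rho,\chi\rangle=\int\chi\,d\rho$. For $\lambda,\sigma>0$ and $\sigma_0\ge0$, define
$$W(m,x,\xi)_\ell=\lambda(m-x)_\ell+\sigma\big(\sigma_0+|(m-x)_\ell|\big)\xi_\ell,\qquad \ell=1,\dots,d.$$

Throughout, $\zeta$ is a symmetric real random variable that is not almost surely zero. All noise vectors have independent components distributed as $\zeta$.

Fix $\nu,\Delta t>0$ and write $t_k=k\Delta t$. Take independent initial states $(X_0^i,V_0^i)\sim f_0\in\mathcal P(\mathcal D\times\mathbb R^d)$, noise vectors $\xi_k^i$, and jump indicators $J_k^i\sim\mathrm{Bern}(1-e^{-\nu\Delta t})$. The algorithm of [2] is
$$
\begin{aligned}
V^i_{k+1}&=(1-J^i_k)V^i_k+J^i_k\,W(m^N_k,X^i_k,\xi^i_k),\\
X^i_{k+1}&=\Pi\big(X^i_k+\Delta t\,V^i_{k+1}\big),\qquad i=1,\dots,N.
\end{aligned}\tag{2.1}
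$$
Here $f_k^N$ denotes the empirical measure of the states and $\rho_k^N$ its first marginal. The consensus point $m_k^N=X^\alpha[\rho_k^N]$ is the output of the algorithm. The method proposed and tested in [2] has degenerate noise, that is, $\sigma_0=0$.

The mono-particle process $(\overline X_k,\overline V_k)$ follows (2.1) with $m_k^N$ replaced by $\overline m_k=X^\alpha[\rho_k]$. Its law is $f_k$, with first marginal $\rho_k$. For $\mathcal D=\mathbb R^d$, its formal limit as $\Delta t\to0$ is the BGK equation
$$\partial_tf+v\cdot\nabla_xf=\nu(\mathcal M[f]-f),\tag{2.2}$$
where $\mathcal M[f]$ is the law of $(X,W(X^\alpha[\rho],X,\xi))$ for $X\sim\rho$ independent of $\xi$.

A *box* is a product of closed intervals, possibly unbounded. On a box, $n$ steps with constant velocity $v$ take $x$ to $\Pi(x+n\Delta t\,v)$.

### 2.2 The tail condition and the error profile

The noise enters our estimates through
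$$h(r)=\mathbb E[1\wedge r|\zeta|]=r\int_0^{1/r}\mathbb P(|\zeta|>s)\,ds,\qquad g(r)=\sqrt{r\,h(r)}.$$
The function $h$ is continuous, concave and nondecreasing, with $h(0)=0$ and $h\le1$. Hence it is subadditive, and
$$h(cr)\le c\,h(r)\quad(c\ge1),\qquad h(r)\ge h(1)(1\wedge r).\tag{2.3}$$
Our tail condition is
$$\int_0^1\frac{dr}{g(r)}=\infty.\tag{O}$$
It is a second-order analogue of Osgood's condition. An integral of the same form governs the strong maximum principle in [16].

For a nonnegative sequence $y$, let
$$\mathcal T_k[y]=\Delta t\sum_{0\le j<k}h\big((t_k-t_j)y_j\big).$$
This is nondecreasing in $k$ and in $y$, and $\mathcal T_k[cy]\le c\,\mathcal T_k[y]$ for $c\ge1$. For $a\ge1$, define the *error profile* recursively by
$$y_k^a=N^{-1/2}+a\,\mathcal T_k[y^a].\tag{2.4}$$

To describe its growth, let $U_N$ solve
$$U_N'=g(U_N),\qquad g(U_N(0))=N^{-1/2},$$
and put $\Psi_N=g(U_N)$. If (O) holds, then $\Psi_N(t)\to0$ as $N\to\infty$, for every $t$. If (O) fails, define $U_\infty$ by $\int_0^{U_\infty(t)}dr/g(r)=t$. In that case
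$$\Psi_N(t)\ge\Psi_\infty(t):=g(U_\infty(t))>0\qquad\text{for all }N\text{ and }t>0.\tag{2.5}$$

**Lemma 2.1.** *For $\kappa\ge2$, the function $z(t)=\Psi_N(\kappa t)$ satisfies*
$$\int_0^th\big((t-s)z(s)\big)\,ds\le\frac4\kappa z(t).\tag{2.6}$$
*For every $\Delta t$ we have $y_k^a\le2\Psi_N(32at_k)$. If $\Delta t\le N^{-1/2}$, then also $y_k^a\ge\frac14\Psi_N(t_k/6)$.*

*Proof.* Put $u=U_N(\kappa s)$ and $v=U_N(\kappa t)$. Then
$$t-s=\frac1\kappa\int_u^v\frac{dr}{\sqrt{rh(r)}}\le\frac{2\sqrt v}{\kappa\sqrt{h(u)}},$$
so $(t-s)z(s)\le\sqrt{uv}$. Both $h(v)$ and $\sqrt{v/u}\,h(u)$ bound $h(\sqrt{uv})$, and so does their geometric mean. Since $ds=du/(\kappa g(u))$, the integral in (2.6) is at most
$$\frac1\kappa\int_0^v\frac{(v/u)^{1/4}\sqrt{h(u)h(v)}}{\sqrt{uh(u)}}\,du=\frac4\kappa g(v).$$

For $s\in[t_j,t_j+\Delta t/2]$ and $j<k$, we have $(t_k-t_j)z(t_j)\le2(t_k-s)z(s)$. Thus (2.3) and (2.6) give $\mathcal T_k[(z(t_j))_j]\le16z(t_k)/\kappa$. With $\kappa=32a$, induction in (2.4) yields $y_k^a\le2z(t_k)$.

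For the lower bound, let
$$u_n=4^nU_N(0),\qquad \tau_n=\sqrt{u_n/h(u_n)},\qquad s_n=6\sum_{l<n}\tau_l.$$
The sequence $\tau_n$ is nondecreasing, and $\tau_0=g(u_0)/h(u_0)\ge N^{-1/2}\ge\Delta t$.

We claim that $y_k^a\ge g(u_n)$ whenever $t_k\ge s_n$. This is clear for $n=0$. Assume it for $n$ and let $t_k\ge s_{n+1}$. The interval $[s_n,t_k-\tau_n]$ contains at least $4\tau_n/\Delta t$ grid points $t_j$, and each satisfies $(t_k-t_j)y_j^a\ge\tau_ng(u_n)=u_n$. Therefore
$$y_k^a\ge4\tau_nh(u_n)=4g(u_n)\ge g(u_{n+1}),$$
which proves the claim.

Finally, $U_N$ needs time at least $\tau_l\log4\ge\tau_l$ to pass from $u_l$ to $u_{l+1}$. So if $u_n\le U_N(t_k/6)<u_{n+1}$, then $t_k\ge s_n$, and $y_k^a\ge g(u_n)\ge\frac14\Psi_N(t_k/6)$. ∎

**Remark 2.1 (Examples).** Fix $t>0$ and let $N\to\infty$. Note that $(\log U_N)'=\sqrt{h(U_N)/U_N}$, and that $\sqrt c\,g(r)\le g(cr)\le c\,g(r)$ for $c\ge1$.

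- If $\mathbb E|\zeta|<\infty$, then $\Psi_N(t)\le N^{-1/2}e^{t\sqrt{\mathbb E|\zeta|}}$ and (O) holds.
- If $\mathbb E|\zeta|=\infty$, then $h(r)/r\to\infty$ as $r\to0$, so $\sqrt N\,\Psi_N(t)\to\infty$.
- If $\zeta$ is standard Cauchy, then $h(r)\sim\frac2\pi r\log\frac1r$. On bounded time intervals $\log(1/U_N)\sim\frac12\log N$, so
$$\Psi_N(t)=N^{-1/2}\exp\Big((t+o(1))\sqrt{\pi^{-1}\log N}\Big).$$
- If $\mathbb P(|\zeta|>s)\asymp s^{-1}(\log s)^\theta$ with $\theta\ge0$, then $h(r)\asymp r\log^{1+\theta}\frac1r$. Condition (O) holds exactly when $\theta\le1$.
- If $\zeta$ is stable of index $\beta<1$, then $h(r)\asymp r^\beta$ and (O) fails.

**Remark 2.2 (Fixed time step).** For $k\ge1$,
$$\Delta t\,h(\Delta t\,y^a_{k-1})\le\mathcal T_k[y^a]\le t_kh(t_ky^a_{k-1}).$$
By (2.3), for fixed $\Delta t$, $k$ and $a$ we get $y_k^a\asymp h^{\circ k}(N^{-1/2})$, where $h^{\circ k}$ is the $k$-th iterate of $h$. This always tends to zero. Its order is $N^{-1/2}(\log N)^k$ for Cauchy noise, and $N^{-\beta^k/2}$ for stable noise of index $\beta<1$.

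## 3 Propagation of chaos for arbitrary noise

### 3.1 Notations and preliminaries

The velocities need not be integrable, so we measure errors with $|x|_*=1\wedge|x|$. Every bounded Lipschitz function is Lipschitz for the distance $|x-x'|_*$.

As in [2, 13], we use the synchronous coupling: $(\overline X_k^i,\overline V_k^i)$ is the mono-particle process with the same initial state, jumps and noise as particle $i$. We write
$$e_k^i=|X_k^i-\overline X_k^i|_*,\qquad e_k=\frac1N\sum_ie_k^i,\qquad M_k=|m_k^N-\overline m_k|.$$
With $\gamma(\xi)=\lambda+\sigma\|\xi\|_\infty$, we have
$$
\begin{gathered}
|W(m,x,\xi)-W(m',x',\xi)|\le\gamma(\xi)\big(|m-m'|+|x-x'|\big),\\
\mathbb E[1\wedge r\gamma(\xi)]\le (1\wedge\lambda r)+d\,h(\sigma r)\le C_0h(r).
\end{gathered}\tag{3.1}
$$
The constant $C_0$ depends only on $d,\lambda,\sigma$ and the law of $\zeta$.

### 3.2 Assumptions and main results

The following conditions are contained in [2, Assumption 3.1].

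**Assumption 3.1.** The objective $\mathcal F:\mathbb R^d\to\mathbb R$ is bounded below. For some $L_{\mathcal F},c_l>0$, it satisfies $|\mathcal F(x)-\mathcal F(x')|\le L_{\mathcal F}(1+|x|+|x'|)|x-x'|$ for all $x,x'$, and $\mathcal F(x)-\inf\mathcal F\ge c_l|x|^2$ for large $|x|$.

We use only the consequence that $\omega$ and $x\omega$ are bounded and Lipschitz.

**Theorem 3.1.** *Let $\mathcal D$ be closed and convex, let Assumption 3.1 hold, and let $\sigma_0\ge0$ and $T>0$. For every initial law $f_0$ there is $C\ge1$, independent of $N$ and $\Delta t$, such that for $t_k\le T$,*
$$\mathbb E|m_k^N-\overline m_k|_*+\mathbb E|X_k^i-\overline X_k^i|_*\le Cy_k^C,\qquad\mathbb E|V_k^i-\overline V_k^i|_*\le Ch(y_k^C).$$
*If $\mathcal D$ is compact, $C$ can be chosen independent of $f_0$.*

**Proposition 3.1.** *Suppose in addition that $\mathcal D$ is a compact box and $\sigma_0>0$. Then there is $C$, independent of $N$, $\Delta t$ and $f_0$, such that for $t_k\le T$,*
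$$\mathbb E|m_k^N-\overline m_k|+\mathbb E|X_k^i-\overline X_k^i|\le CN^{-1/2}.$$

### 3.3 Proof of Theorem 3.1

We first record the stability of the consensus point. If $\langle\rho,\omega\rangle\ge z_0>0$, then every probability measure $\mu$ satisfies
$$|X^\alpha[\mu]-X^\alpha[\rho]|_*\le C(z_0,\omega)\big(|\langle\mu-\rho,\omega\rangle|+|\langle\mu-\rho,x\omega\rangle|\big).\tag{3.2}$$
Indeed, this is trivial when $|\langle\mu-\rho,\omega\rangle|\ge z_0/2$. Otherwise both denominators are at least $z_0/2$.

**Lemma 3.1.** *For all $i$ and $k$,*
$$e_k^i\le\sum_{j<k}J_j^i\Big[1\wedge(t_k-t_j)\gamma(\xi_j^i)(M_j+e_j^i)\Big].\tag{3.3}$$

*Proof.* Since $\Pi$ is non-expansive, $|X_k^i-\overline X_k^i|\le\Delta t\sum_{n=1}^k|V_n^i-\overline V_n^i|$. By (3.1),
$$|V_n^i-\overline V_n^i|\le\sum_{j<n}J_j^i\gamma(\xi_j^i)\big(M_j+|X_j^i-\overline X_j^i|\big).\tag{3.4}$$
Exchanging the sums and truncating gives (3.3) with $|X_j^i-\overline X_j^i|$ in place of $e_j^i$.

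The two right-hand sides agree up to and including the first index $k$ with $|X_k^i-\overline X_k^i|\ge1$. The right-hand side of (3.3) is nondecreasing in $k$, so from that index on it is at least $1$. ∎

*Proof of Theorem 3.1.* A particle makes no jump up to time $T$ with probability at least $e^{-\nu T}$. Hence, for $t_k\le T$,
$$\langle\rho_k,\omega\rangle\ge z_0:=e^{-\nu T}\,\mathbb E\inf_{|x|\le|X_0^1|+T|V_0^1|}\omega(x)>0.$$
For compact $\mathcal D$ we take $z_0=\min_{\mathcal D}\omega$ instead.

Apply (3.2) and insert the empirical measure of the independent variables $\overline X_k^i$. This gives
$$\mathbb E[1\wedge M_k]\le C\big(\mathbb Ee_k+N^{-1/2}\big).\tag{3.5}$$

Let $v_k=\mathbb E[1\wedge M_k]+\mathbb Ee_k$. Since $h\le1$,
$$h\big(\tau(M_j+e_j^i)\big)\le h\big(\tau((1\wedge M_j)+e_j^i)\big)+(1\wedge M_j).$$
The pair $(J_j^i,\xi_j^i)$ is independent of $(M_j,e_j^i)$, and $\mathbb EJ_j^i\le\nu\Delta t$. Taking expectations in (3.3), and using (3.1), (3.5) and Jensen's inequality, we obtain
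$$v_k\le CN^{-1/2}+C\,\mathcal T_k[v]+C\Delta t\sum_{j<k}v_j.$$

The first two terms are nondecreasing in $k$. Grönwall's lemma therefore gives $v_k\le C'(N^{-1/2}+\mathcal T_k[v])$ for some $C'\ge1$. By induction, $v_k\le C'y_k^{C'}$. The first estimate follows by exchangeability.

For the velocities, truncate (3.4) and use (3.1) together with $h(r)\le h(1\wedge r)/h(1)$. Jensen's inequality gives
$$\mathbb E|V_k^i-\overline V_k^i|_*\le C\Delta t\sum_{j<k}h(v_j)\le Ch(y_k^{C'}).\qquad∎$$

### 3.4 Proof of Proposition 3.1

Let $R=\operatorname{diam}\mathcal D$. Suppose that particle $i$ jumps at step $j$, and fix a coordinate $\ell$. Let $w,\overline w$ be the $\ell$-th components of the two new velocities. With $b_j=M_j+|X_j^i-\overline X_j^i|$, we have $|w-\overline w|\le(\lambda+\sigma|\xi_\ell|)b_j$.

Compare two projected one-dimensional flights of duration at most $T$, started at the same point with velocities $w$ and $\overline w$.

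- If $\sigma\sigma_0|\xi_\ell|\le2\lambda R$, they differ by at most $T(\lambda+2\lambda R/\sigma_0)b_j$.
- Otherwise $w$ and $\overline w$ have the same sign and modulus at least $\sigma\sigma_0|\xi_\ell|/2$. Both flights stop at the same endpoint within time $2R/(\sigma\sigma_0|\xi_\ell|)$, so they differ by at most $(\lambda T+2R/\sigma_0)b_j$.

Changing the starting point adds at most $b_j$. Therefore $|X_k^i-\overline X_k^i|\le C\sum_{j<k}J_j^ib_j$, with a deterministic constant $C$. On $\mathcal D$ the truncated and Euclidean distances are equivalent, so (3.5) and Grönwall's lemma conclude the proof. ∎

## 4 A lower bound on the mean-field error

We now construct an example in which the kinetic model stays on the coordinate axes, with consensus point at the origin. In the finite swarm, sampling displaces the consensus point by about $N^{-1/2}$. This activates the noise transverse to the axes. Some particles then enter a well of the objective, which displaces the consensus point further.

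### 4.1 Assumptions and main results

Let $d=2$ and
$$
\begin{gathered}
\mathcal F(x)=\big((|x|-2)^+\big)^2-\phi(x),\\
\phi(x)=\Big(\min\big\{x_1,\ x_2,\ x_1+x_2-\tfrac14,\ 2-x_1-x_2\big\}\Big)^+.
\end{gathered}\tag{4.1}
$$
This objective satisfies Assumption 3.1. It has the unique minimizer $(\frac23,\frac23)$, around which it grows linearly.

Put $p_1=(0,\frac12)$ and $p_2=(\frac12,0)$, so that the $\ell$-th coordinate of $p_\ell$ vanishes. The particles start at rest, with law
$$f_0=\tfrac14\big(\delta_{p_1}+\delta_{-p_1}+\delta_{p_2}+\delta_{-p_2}\big)\otimes\delta_0.\tag{4.2}$$

**Assumption 4.1.** The objective and initial law are (4.1) and (4.2), $\sigma_0=0$, and $\zeta$ is unbounded. One of the following holds:

- (A1) $\mathcal D=[-1,1]^2$;
- (A2) $\mathcal D=\mathbb R^2$ and $\limsup_{s\to\infty}\mathbb P(|\zeta|>2s)/\mathbb P(|\zeta|>s)<1$.

All symmetric stable laws, including the Gaussian and Cauchy laws, satisfy the tail condition in (A2).

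**Theorem 4.1.** *Let Assumption 4.1 hold. There is $T_0\in(0,1)$, depending only on $\lambda,\sigma,\nu$ and the law of $\zeta$, with the following property. For every $a\ge1$ there is $\alpha_0$, and for every $\alpha\ge\alpha_0$ there is $N_0$, such that for all $N\ge N_0$ and $\Delta t\in(0,T_0]$ we have $\overline m_k=0$ for all $k$, while*
$$\mathbb P\Big(\tfrac1{12}(1\wedge y_k^a)\le|m_k^N|\le3\ \text{ for all }t_k\le T_0\Big)\ge\frac1{10}.$$

The bound concerns the output of the algorithm, so it does not depend on a choice of coupling.

**Corollary 4.1.** *Let $\sigma_0=0$ and $\mathrm{Err}(T)=\max_{t_k\le T}\mathbb E|m_k^N-\overline m_k|_*$.*

*(a) The bound $\sup_{\Delta t}\mathrm{Err}(T)=O(N^{-1/2})$ holds for all data allowed in Theorem 3.1 if and only if $\mathbb E|\zeta|<\infty$.*

*(b) For Cauchy noise and all such data, $\sup_{\Delta t}\mathrm{Err}(T)\le CN^{-1/2}e^{C\sqrt{\log N}}$. In the example of Theorem 4.1 there is $c>0$ such that, for large $N$ and $\Delta t\le N^{-1/2}$,*
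$$\mathrm{Err}(T_0)\ge cN^{-1/2}e^{c\sqrt{\log N}}.$$

*(c) In that example, for fixed $\Delta t\le T_0$ and $t_k\le T_0$, we have $\mathrm{Err}(t_k)\asymp h^{\circ k}(N^{-1/2})$ as $N\to\infty$.*

*Proof.* Combine Theorems 3.1 and 4.1 with Lemma 2.1 and Remarks 2.1 and 2.2. ∎

**Remark 4.1.** Suppose that (O) fails, and fix $t\in(0,T_0)$. Since $y_k^a\ge a(y_k^1-N^{-1/2})$, Lemma 2.1 and (2.5) give $y_k^a\ge1$ for $t_k\ge t$, provided $a$ and $N$ are large and $\Delta t\le N^{-1/2}$. Thus, for a large fixed $\alpha$, the two consensus points stay at distance at least $1/12$ throughout $[t,T_0]$, with probability at least $1/10$, however large the swarm is.

### 4.2 Proof of Theorem 4.1

We assume $\alpha\ge1$ and write $K=\lfloor T_0/\Delta t\rfloor$ and $\eta=N^{-1/2}$. The support of $\phi$ lies in $\{|x|\le2,\ x_1+x_2\ge\frac14\}$. Therefore
$$\omega=\omega_0+q,\qquad\omega_0(x)=e^{-\alpha((|x|-2)^+)^2},\qquad q=e^{\alpha\phi}-1\ge\alpha\phi.$$

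Let $\Phi(x)=(x_1+x_2)\omega_0(x)$. Direct computation gives $|\Phi|\le4$ and $|\nabla\Phi|\le5\sqrt\alpha$. Hence
$$(x_1+x_2)\omega\ge\Phi+\frac q4,\qquad|\Phi(x)-\Phi(x')|\le L|x-x'|_*,\qquad L=8\sqrt\alpha.\tag{4.3}$$
The well thus contributes with a factor $\alpha$, while errors of unknown sign carry only a factor $\sqrt\alpha$. The proof rests on this gap.

We first show that the initial sampling error persists.

**Lemma 4.1.** *For all $k$ we have $\overline m_k=0$. Let $S_k=\frac1N\sum_i\Phi(\overline X_k^i)$. If $\nu T_0$ is below an absolute constant and $N$ is above an absolute constant, then*
$$\mathbb P\big(S_k\ge\eta/4\text{ for all }k\le K\big)\ge\tfrac18.$$

*Proof.* As long as the consensus point is $0$, a coordinate with zero position and velocity stays zero. The update also commutes with $(x,v,\xi)\mapsto-(x,v,\xi)$. On the axes $\omega=\omega_0$, which is even. By induction, $\overline m_k=0$, each path $\overline X^i$ stays on one axis, and its law is invariant under a change of sign.

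We use a standard symmetrization argument. Let $A^1,\dots,A^N$ be deterministic nondecreasing sequences starting from $0$, and let $\varepsilon_i$ be independent uniform signs. Then
$$\mathbb E\max_{k\le K}\Big|\sum_i\varepsilon_iA_k^i\Big|^2\le4\sum_i(A_K^i)^2.\tag{4.4}$$
To see this, write $A_k^i=A_K^i\,\mathbb P(\vartheta_i\le k)$ for auxiliary independent random indices $\vartheta_i$. By Jensen's inequality, it suffices to bound the same expression with $A_K^i\mathbf 1_{\{\vartheta_i\le k\}}$ in place of $A_k^i$. Given the $\vartheta_i$, these sums are partial sums of a reordering of the variables $\varepsilon_iA_K^i$, and Doob's inequality applies.

The total variation of $\Phi$ along either axis is at most $10$. The path $\overline X^i$ is at rest before its first jump, and is monotone between jumps. So $Y_k^i=\Phi(\overline X_k^i)-\Phi(\overline X_0^i)$ has total variation at most $10n_i$, where $n_i=\sum_{j<K}J_j^i$. For $\nu T_0\le1$ we have $\mathbb En_i^2\le2\nu T_0$.

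The processes $Y^i$ are independent and symmetric. Multiply them by independent signs, split each into its increasing and decreasing parts, and apply (4.4) conditionally. This gives
$$\mathbb E\max_{k\le K}|S_k-S_0|^2\le3200\,\nu T_0/N.$$
For small $\nu T_0$, the maximum exceeds $\eta/4$ with probability at most $1/50$.

Finally, $2NS_0$ is a sum of $N$ independent signs. By the central limit theorem, $\mathbb P(S_0\ge\eta/2)>0.15$ for large $N$. ∎

The next lemma shows that a single flight reaches the well often enough.

**Lemma 4.2.** *There are $T_1,c_0>0$, depending only on $\lambda,\sigma$ and the law of $\zeta$, such that for $|m|\le3$, $0<\tau\le T_1$ and $\ell=1,2$,*
$$\mathbb E\min_{s\in[\tau/2,\tau]}\phi\Big(\Pi\big(p_\ell+sW(m,p_\ell,\xi)\big)\Big)\ge c_0h(\tau|m_\ell|).$$

*Proof.* By symmetry we take $\ell=1$, and we may assume $m_1\ne0$. From (4.1),
$$\phi(x)\ge x_1/4\qquad\text{on }[0,1]\times[\tfrac14,\tfrac34].$$
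Choose $A$ with $\mathbb P(|\zeta|\le A)\ge\frac12$, and require $4T_1(\lambda+\sigma A)\le\frac14$. On the event $\{|\xi_2|\le A\}$, which is independent of $\xi_1$, the second coordinate stays in $[\frac14,\frac34]$.

Put $\Lambda=2\lambda/\sigma$ and $R=2/(3\sigma\tau|m_1|)$. If $\xi_1\ge\Lambda$, then $W_1=\lambda m_1+\sigma|m_1|\xi_1$ satisfies
$$\frac{\xi_1}{6R}\le sW_1\le\frac{\xi_1}R\qquad\text{for }s\in[\tau/2,\tau].$$
Under (A1), the projection caps the first coordinate at $1$. The expectation in the lemma is then at least $H/96$, where
$$H=\mathbb E\big[1\wedge(|\zeta|/R);\ |\zeta|\ge\Lambda\big].$$

Under (A2), it is at least $H'/96$, where $H'=\mathbb E[|\zeta|/R;\ \Lambda\le|\zeta|\le R]$. Since $R\ge2/(9\sigma T_1)$, we can choose $T_1$ so small that $R\ge2\Lambda$ and, by the tail condition,
$$\mathbb P(|\zeta|>R)\le C\,\mathbb P(R/2<|\zeta|\le R)\le2CH'.$$
Hence $H\le(1+2C)H'$.

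In both cases it remains to bound $H$ from below. Nondecreasing functions of $|\zeta|$ are positively correlated, so $H\ge\mathbb P(|\zeta|\ge\Lambda)\,h(1/R)$. This probability is positive because $\zeta$ is unbounded, and (2.3) finishes the proof. ∎

We now fix $T_0\le T_1\wedge\frac12$ so small that Lemma 4.1 applies and $e^{-2\nu T_0}\ge\frac45$. In the example, $M_k=|m_k^N|$.

**Lemma 4.3.** *There are $c_1,C_1>0$, independent of $\alpha$, $N$ and $\Delta t$, with the following property. Let $N\ge2$ and $r_N=C_1\log N/N$. With probability at least $1-C_1/N$, for all $k\le K$,*
$$M_k\le3,\qquad e_k\le C_1\mathcal T_k[M+e]+r_N,\qquad\langle\rho_k^N,\phi\rangle\ge c_1\mathcal T_k[M]-r_N.\tag{4.5}$$

*Proof. Step 1: particles that do not move.* We realize $J^i$ using two independent Bernoulli sequences $B^i$ and $\widetilde B^i$. The sequence $J^i$ follows $B^i$ up to and including its first jump, and follows $\widetilde B^i$ afterwards.

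Let $E$ be the event that, at each of the four initial points, there are at least $N/8$ particles with $B_j^i=\widetilde B_j^i=0$ for all $j<K$. Each particle is counted at a given point with probability at least $1/5$. Chebyshev's inequality gives $\mathbb P(E^c)\le C/N$.

On $E$ we have $\langle\rho_k^N,\omega\rangle\ge\frac12$. Since $|x|\omega\le2\omega+\frac12$, it follows that $M_k\le3$.

*Step 2: concentration and time blocks.* Let $Z_n\in[0,1]$ be a finite adapted sequence with conditional means $\mu_n$. The conditional expectations of $e^{Z_n-2\mu_n}$ and $e^{\mu_n/2-Z_n}$ are at most $1$. By Markov's inequality, each of the classical bounds (cf. [6])
$$\sum Z_n\le2\sum\mu_n+2\log N,\qquad\sum Z_n\ge\frac12\sum\mu_n-2\log N\tag{4.6}$$
fails with probability at most $N^{-2}$.

To obtain a union bound independent of $\Delta t$, group the indices $k\le K$ according to the value of $\lfloor Nt_k\rfloor$. There are at most $N$ blocks.

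Fix a block $I$ with last index $k^+$, and call $j$ *early* if $t_{k^+}-t_j>2/N$. For early $j$ and $k\in I$,
$$\tfrac12(t_{k^+}-t_j)\le t_k-t_j\le t_{k^+}-t_j.$$
Let $\mathcal T_I[y]$ be the part of $\mathcal T_{k^+}[y]$ coming from early indices. The remaining indices contribute at most $2/N$, because $h\le1$. Thus, for $k\in I$,
$$\mathcal T_k[y]\le\mathcal T_{k^+}[y]\le\mathcal T_I[y]+\frac2N\le2\mathcal T_k[y]+\frac2N.\tag{4.7}$$

*Step 3: the upper bound on $e_k$.* Sum the right-hand side of (3.3) at index $k^+$ over $i$. The result dominates $Ne_k$ for every $k\in I$.

Order its terms lexicographically in $(j,i)$. By (3.1) and concavity, their conditional means add up to at most $C_0\nu N\,\mathcal T_{k^+}[M+e]$. The second inequality of (4.5) on $I$ follows from (4.6) and (4.7).

*Step 4: the lower bound on the mass in the well.* Here we reveal the initial data and all the sequences $\widetilde B^i$ at the start. We then reveal the pairs $(B_j^i,\xi_j^i)$ lexicographically in $(j,i)$.

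Call particle $i$ *available* at step $j$ if it starts at $p_1$ or $p_2$, has not jumped before step $j$, and has $\widetilde B_n^i=0$ for all $n<K$. For early $j$ and available $i$, set
$$Z_j^i=B_j^i\min_{k\in I}\phi\Big(\Pi\big(X_0^i+(t_k-t_j)W(m_j^N,X_0^i,\xi_j^i)\big)\Big).$$
Set $Z_j^i=0$ otherwise. If $Z_j^i\ne0$, the only jump of particle $i$ before step $K$ occurs at step $j$. Hence $\sum_{i,j}Z_j^i\le N\langle\rho_k^N,\phi\rangle$ for all $k\in I$.

Since $\nu\Delta t\le1$, we have $\mathbb EB_j^i\ge\nu\Delta t/2$. Suppose that $j$ is early, that $i$ is available at $p_\ell$, and that $M_j\le3$. By Lemma 4.2, the conditional mean of $Z_j^i$ is at least
$$\tfrac12c_0\nu\Delta t\,h\big((t_{k^+}-t_j)|(m_j^N)_\ell|\big).$$

On $E$, at least $N/8$ particles are available at each of $p_1$ and $p_2$ at every step, and $M_j\le3$. By subadditivity of $h$, on $E$ the conditional means add up to at least $c_0\nu N\,\mathcal T_I[M]/16$. Now (4.6) and (4.7) give the third inequality of (4.5) on $I$. A union bound over the blocks concludes the proof. ∎

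*Proof of Theorem 4.1.* Put $G=\max\{12a,13C_1\}$. Since $L=8\sqrt\alpha$, we can choose $\alpha_0\ge1$ such that
$$c_1\alpha-104C_1L\ge G\qquad\text{for all }\alpha\ge\alpha_0.$$
Given such an $\alpha$, take $N$ so large that $(8L+\alpha)r_N\le\eta$, and that the events of Lemmas 4.1 and 4.3 hold together with probability at least $1/10$. Neither requirement involves $\Delta t$.

On the intersection of these events, we prove by induction on $k\le K$ that
$$12M_k\ge1\wedge\big(\eta+G\,\mathcal T_k[M]\big)\ge e_k.\tag{4.8}$$
Assume (4.8) for all $j<k$, which is vacuous for $k=0$. Then $M_j+e_j\le13M_j$ for $j<k$, so
$$e_k\le13C_1\mathcal T_k[M]+r_N.$$
As $e_k\le1$, this proves the second inequality in (4.8).

Let $Q_k=\langle\rho_k^N,q\rangle$. By (4.5), $Q_k\ge\alpha(c_1\mathcal T_k[M]-r_N)$. Using (4.3), we obtain
$$
\begin{aligned}
8\langle\rho_k^N,(x_1+x_2)\omega\rangle&\ge8S_k-8Le_k+2Q_k\\
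&\ge2\eta+(c_1\alpha-104C_1L)\mathcal T_k[M]-(8L+\alpha)r_N+Q_k\\
&\ge\eta+G\,\mathcal T_k[M]+Q_k.
\end{aligned}
$$
Since $\langle\rho_k^N,\omega\rangle\le1+Q_k$, it follows that
$$8\sqrt2\,M_k\ge\frac{\eta+G\,\mathcal T_k[M]+Q_k}{1+Q_k}\ge1\wedge\big(\eta+G\,\mathcal T_k[M]\big).$$
Because $8\sqrt2<12$, the induction is complete.

Finally, let $b_k=\eta+a\,\mathcal T_k[12M]$. This sequence is nondecreasing, and (4.8) gives $12M_k\ge1\wedge b_k$.

We show by induction that $b_k\ge1\wedge y_k^a$. If $b_j\ge1$ for some $j<k$, then $b_k\ge1$. Otherwise $12M_j\ge b_j\ge y_j^a$ for all $j<k$, and so $b_k\ge y_k^a$. Hence $12M_k\ge1\wedge y_k^a$ for all $k\le K$. ∎

## 5 Interchange of limits and the BGK equation

### 5.1 Assumptions and main results

In this section $\mathcal D$ is a box. The *input* of a particle consists of its initial state, the points $s_1<s_2<\cdots$ of a Poisson process of rate $\nu$, and noise vectors $\xi_1,\xi_2,\dots$, all independent.

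A continuous path $m$ and an input determine a trajectory $(X^m,V^m)$. Between jumps the velocity is constant, and $X^m(t)=\Pi(X^m(s)+(t-s)V^m(s))$. At time $s_n$ the velocity is reset to $W(m(s_n),X^m(s_n),\xi_n)$.

A *solution of the BGK equation* on $[0,T]$ is a family $f(t)=\mathrm{Law}(X^m(t),V^m(t))$, where $m$ is continuous and
$$m(t)=X^\alpha[\mathrm{Law}(X^m(t))].$$
For $\mathcal D=\mathbb R^d$, this is the probabilistic form of Duhamel's formula for (2.2). Uniqueness below is understood in this class.

The continuous-time swarm uses $N$ independent inputs, with $m$ replaced by the consensus point $m^N(t)$ of the $N$ current positions. Its empirical measures are denoted by $f^N(t)$ and $\rho^N(t)$.

We build all discrete systems from one infinite sequence of inputs. We set $J_k^i=1$ when input $i$ has a point in $(t_k,t_{k+1}]$, and we use the noise vector of the first such point.

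By a *problem* we mean a choice of dimension, box $\mathcal D$, objective satisfying Assumption 3.1, weight parameter $\alpha>0$ and initial law $f_0$.

**Theorem 5.1.** *Fix $\lambda,\sigma,\nu>0$ and the law of $\zeta$, and let $\sigma_0=0$. The following are equivalent.*

1. *Condition (O) holds.*
2. *For every problem and every $T$,*
$$\lim_{N\to\infty}\ \sup_{\Delta t}\ \max_{t_k\le T}\mathbb E|m_k^N-\overline m_k|_*=0.$$
3. *For every problem, every $t\ge0$ and every bounded Lipschitz $\chi$, the following iterated limits in probability exist and agree:*
$$\lim_{\Delta t\to0}\lim_{N\to\infty}\big\langle f^N_{\lfloor t/\Delta t\rfloor},\chi\big\rangle=\lim_{N\to\infty}\lim_{\Delta t\to0}\big\langle f^N_{\lfloor t/\Delta t\rfloor},\chi\big\rangle.$$
4. *For every problem and every $T$, the BGK equation has exactly one solution on $[0,T]$.*

*If they hold, the common limit in 3 is $\langle f(t),\chi\rangle$. If (O) fails, the conclusions of 2, 3 and 4 all fail in the example of Assumption 4.1, for every sufficiently large $\alpha$.*

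### 5.2 Proof of Theorem 5.1

**Lemma 5.1.** *Fix $N$ and let $\Delta t\to0$. Almost surely, $X^i_{\lfloor t/\Delta t\rfloor}$ and $m^N_{\lfloor t/\Delta t\rfloor}$ converge locally uniformly to their continuous-time counterparts. The velocities converge at every time that is not a jump time. The same holds for one particle driven by prescribed consensus points that converge uniformly to a continuous path.*

*Proof.* A bounded interval almost surely contains finitely many jump times, all distinct. For small $\Delta t$ they lie in different cells. The discrete trajectory is then given by the same finite composition of continuous maps as the continuous one, with each jump time moved to the left endpoint of its cell. ∎

*Proof that (O) implies 2, 3 and 4.* By Theorem 3.1 and Lemma 2.1, there are numbers $\varepsilon_N\to0$, independent of $\Delta t$, that bound all three errors of Theorem 3.1 on $[0,T]$. This proves 2.

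Compare the mono-particle systems for two step sizes through the swarm of size $N$. Lemma 5.1 gives
$$\limsup_{\Delta t,\Delta t'\to0}\ \sup_{t\le T}\big|\overline m^{\Delta t}_{\lfloor t/\Delta t\rfloor}-\overline m^{\Delta t'}_{\lfloor t/\Delta t'\rfloor}\big|_*\le2\varepsilon_N.$$
Since $N$ is arbitrary, these paths converge uniformly to some $m$, and $\sup_{t\le T}\mathbb E|m^N(t)-m(t)|_*\le\varepsilon_N$. Each $m^N$ is continuous, so $m$ is continuous too.

By Lemma 5.1, $f_{\lfloor t/\Delta t\rfloor}$ converges weakly to $f(t)=\mathrm{Law}(X^m(t),V^m(t))$. The map $X^\alpha$ is weakly continuous, so $f$ is a solution.

Theorem 3.1 also gives, uniformly in $\Delta t$,
$$\mathbb E|\langle f_k^N-f_k,\chi\rangle|\le C_\chi(\varepsilon_N+N^{-1/2}).$$
This bound passes to the limit $\Delta t\to0$. Both iterated limits in 3 therefore equal $\langle f(t),\chi\rangle$.

For uniqueness, let $m$ and $m'$ define two solutions, driven by the same input. Set $v(t)=\mathbb E|X^m(t)-X^{m'}(t)|_*$. Both paths are bounded, so (3.2), with $z_0$ as in Section 3.3, gives $|m(t)-m'(t)|\le Cv(t)$.

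The proof of Lemma 3.1 applies unchanged, with the sum taken over the jump times $s_n<t$. The compensation formula for the Poisson process, (3.1) and Jensen's inequality yield
$$v(t)\le C\int_0^th\big((t-s)v(s)\big)\,ds.$$

Take $\kappa>\max\{2,4C\}$ and $z(t)=\Psi_N(\kappa t)$. The function $v$ is continuous, and $v(0)=0<z(0)$. At a first time where $v=z$, estimate (2.6) would give $v\le4Cz/\kappa<z$, a contradiction. Hence $v\le\Psi_N(\kappa T)$ for every $N$, and (O) forces $v=0$. Thus $m=m'$. ∎

*Proof that 2, 3 and 4 fail without (O).* In this case $\mathbb E|\zeta|=\infty$, so $\zeta$ is unbounded and at least case (A1) of Assumption 4.1 is available. We apply Theorem 4.1 with $a=1$ and $\alpha\ge\alpha_0$. Set
$$\psi(t)=\tfrac1{12}\big(1\wedge\tfrac14\Psi_\infty(t/6)\big),$$
which is continuous and positive for $t>0$.

Let $N$ be large and $\Delta t\le N^{-1/2}$. By Lemma 2.1 and (2.5), with probability at least $1/10$ we have $\psi(t_k)\le|m_k^N|\le3$ for all $t_k\le T_0$. Since $\overline m_k=0$, statement 2 fails.

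Let $\Delta t\to0$ along a sequence. By the reverse Fatou lemma and Lemma 5.1, the event
$$E_N=\big\{\psi(t)\le|m^N(t)|\le3\text{ for all }t\le T_0\big\}$$
has probability at least $1/10$.

With probability tending to one, at least half of the particles do not jump before $T_0$. When this happens and $E_N$ holds, $|\langle\rho^N(t),x\omega\rangle|\ge\psi(t)/2$. In contrast, for fixed $\Delta t$, Theorem 3.1 and Remark 2.2 give
$$\langle\rho_k^N,x\omega\rangle\longrightarrow\langle\rho_k,x\omega\rangle=0$$
in probability. So for each $t\in(0,T_0]$, statement 3 fails for $\chi=x_1\omega$ or $\chi=x_2\omega$.

It remains to find two solutions. The path $m\equiv0$ defines one, by the symmetry used in Lemma 4.1. To construct another, we view the swarm as a function of the empirical law of its inputs, an idea that goes back to Tanaka [15].

Inputs restricted to $[0,T_0]$ form a Polish space, the disjoint union of the spaces of inputs with a given number of jumps. The position $X^m(t)$ is jointly continuous in $m$ and the input. By the strong law of large numbers, the empirical law of the first $N$ inputs almost surely converges weakly to the law of one input. Also, with probability at least $1/10$, the event $E_N$ occurs for infinitely many $N$. Fix an outcome with both properties, and consider only those $N$.

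Eventually at least half of the inputs have no jump, so $\langle\rho^N(t),\omega\rangle\ge\frac12$. Since $|m^N|\le3$ and $T_0<1$, induction over the jumps bounds the speed of a particle by
$$\Theta=4\prod_{s_n\le T_0}\big(1+\gamma(\xi_n)\big),$$
which is a continuous function of its input. By (3.2), for each $r>0$,
$$\sup_{|t-s|\le r}|m^N(t)-m^N(s)|_*\le\frac CN\sum_{i\le N}(1\wedge r\Theta^i)\ \longrightarrow\ C\,\mathbb E[1\wedge r\Theta].$$

The limit vanishes as $r\to0$. By the Arzelà–Ascoli theorem, a subsequence of $m^N$ converges uniformly to a continuous path $m$. Joint continuity then gives $\rho^N(t)\to\mathrm{Law}(X^m(t))$ weakly along this subsequence.

Hence $m(t)=X^\alpha[\mathrm{Law}(X^m(t))]$, while $|m(t)|\ge\psi(t)>0$ for $t>0$. This is a second solution, so statement 4 fails. ∎

## 6 Concluding remarks

For degenerate noise with i.i.d. symmetric components on boxes, the kinetic description of the jump swarm has two different thresholds. The Monte Carlo rate holds for all data exactly when the noise has a finite mean. The BGK limit itself holds for all data exactly when (O) is satisfied. Cauchy noise lies strictly between the two: the limit is valid, but a factor $e^{c\sqrt{\log N}}$ cannot be removed from a general error bound that is uniform in the time step.

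The lower bounds are worst-case statements. The initial law (4.2) charges the coordinate hyperplanes through the consensus point, where the noise degenerates. Such laws are allowed in the propagation of chaos theorem of [2], but we do not claim the same losses for a fixed initial law with bounded density. The example extends to $d>2$ by starting the additional coordinates at rest at zero and adding their squares to the objective. We have not determined the threshold in dimension one, nor the best constant in front of $\sqrt{\log N}$. Our constants also depend on $\nu$, so the regime $\nu\to\infty$ with heavy-tailed noise requires a separate analysis.
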